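\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{itheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cyl}[1]{\|#1\|_{\mathrm{cyl}}}
\newcommand{\disj}{\mathrm{DISJ}}
\DeclareMathOperator{\polylog}{polylog}

\title{Depth Cannot Replace Attention Order:\\ A Classification for Graph Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention of order $s$ scores $s$-tuples of tokens, and standard attention has order two. Can more layers, heads or dimensions substitute for a higher order? We answer this question for the graph transformers of Sanford, Hsu and Telgarsky, whose lower bounds covered only order two. For every linear combination of pattern counts, and for every subgraph detection problem, we determine the least order at which subpolynomial size suffices. It is the number of vertices in the largest biconnected block of the patterns involved. At that order, polylogarithmic size is enough. Below it, counting requires nearly linear size and detection requires polynomial size, however the size is divided between depth and width. In particular, the order hierarchy is strict at every level, even on uniformly random graphs. The lower bounds are unconditional and allow exact softmax, arbitrary MLPs and arbitrary positional encodings. For counting, the same classification holds for smooth networks with infinite precision.
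\end{abstract}

\section{Introduction}

A self-attention layer compares tokens two at a time, but a deep network might assemble these comparisons into interactions among many tokens. The extent to which it can do so decides whether higher-order attention is a different resource from depth.

Sanford, Hsu and Telgarsky~\cite{SHT23} introduced attention of order $s$ and conjectured that no small standard transformer solves a task, Match3, that a single third-order unit solves. As a setting in which such separations can be proved, they also defined \emph{graph} transformers. The $N$ tokens are the vertices of a graph, and the score of a tuple may depend on the edges inside it. At order two this covers masked attention and attention with an edge bias. They showed that order two needs size $\Omega(N/\log^2N)$ to find directed triangles or $5$-cycles, and that orders three and five, respectively, need only one unit. Here size is the product of embedding dimension, precision, number of heads and depth.

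These results leave open whether there is any task that is easy at some order and hard for deep third-order transformers. They also give no rule for deciding which order a task needs. A natural guess is that the rule involves treewidth, as it does for the Weisfeiler--Leman hierarchy, in which case order three would handle cycles of every length.

In this paper we find the rule for pattern counting and pattern detection, and it is not treewidth. Extra layers allow a transformer to glue patterns together \emph{at single vertices}. A part of a pattern that cannot be separated by removing one vertex must fit inside one attention tuple.

\subsection{Our contributions}

A \emph{block} of a graph is a maximal $2$-connected subgraph or a bridge. Let $\beta(P)$ be the largest number of vertices in a block of $P$. Thus $\beta=2$ for trees, and $\beta=\ell$ for the cycle and the clique on $\ell$ vertices.

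\paragraph{The order needed for counting.}
Subgraph counts, induced subgraph counts and all other isomorphism-invariant polynomials in the adjacency matrix are linear combinations of homomorphism counts. For such a combination $f$, let $\beta(f)$ be the largest $\beta(P)$ among the patterns $P$ that occur in it.

\begin{itheorem}
Fix a counting function $f$ and an order $s\ge2$.
\begin{enumerate}
\item If $\beta(f)\le s$, an order-$s$ transformer of size $O(\log N)$ computes $f$ (Theorem~\ref{thm:count-ub}).
\item If $\beta(f)>s$, every order-$s$ transformer for $f$ has size $\Omega(N/\log N)$ (Theorem~\ref{thm:count-lb}). The same threshold applies to smooth networks with infinite precision (Theorem~\ref{thm:smooth}).
\item Two layers of order $s+1$ count $(s+1)$-cliques. An order-$s$ transformer of size $o(N/\log N)$ predicts the parity of this count in a random graph with advantage only $2^{-\Omega(N^2)}$. This size bound is optimal up to logarithmic factors (Theorem~\ref{thm:hierarchy}).
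\end{enumerate}
\end{itheorem}

\paragraph{The order needed for detection.}
Deciding whether a pattern occurs can be easier than counting its copies. For example, a path with $\ell\ge3$ edges can be detected at order two, while counting such paths needs order $\ell$. Blocks again determine the answer.

\begin{itheorem}
Fix a pattern $P$ and an order $s\ge2$.
\begin{enumerate}
\item If $\beta(P)\le s$, size $O(\log^2N)$ suffices to detect $P$ (Theorem~\ref{thm:det-ub}).
\item If $\beta(P)>s$, size $N^{\Omega(1)}$ is necessary. For cliques and odd cycles, size $N^{1-o(1)}$ is necessary (Theorem~\ref{thm:det-lb}).
\item Deciding whether a graph has diameter at most two needs size $\Omega(N/\log N)$ at every fixed order (Theorem~\ref{thm:diam}).
\end{enumerate}
\end{itheorem}

In particular, the fifth-order construction for $5$-cycles in~\cite{SHT23} has the least possible order.

\subsection{Related work}

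\paragraph{Lower bounds for transformers.}
The closest work is~\cite[Appendix C.6]{SHT23}, which uses a two-party argument for order two. Yehudai et al.~\cite{YSB25} bound the size of standard transformers whose tokens are adjacency rows, and Loukas~\cite{Lou20} treats message passing. Chen, Peng and Wu~\cite{CPW24} prove multi-layer lower bounds for causal pairwise attention. For higher orders, Chakrabarti, Pitassi and Alman~\cite{CPA26} use multiparty communication to bound a single layer. We know of no earlier unconditional separation between orders $s\ge3$ and $s+1$ that holds at every depth when tokens know their indices.

\paragraph{Homomorphism counts.}
Treewidth determines which homomorphism counts the Weisfeiler--Leman tests see~\cite{Dvo10}, and Zhang et al.~\cite{ZGD24} use such counts to compare graph neural networks. Barcel\'o et al.~\cite{BGR21} obtain trees with patterns attached at vertices, much like the easy side of our classification. The negative results in this area exhibit graphs that an invariant network cannot distinguish, so they do not apply to networks with vertex identifiers. Our reduction from a linear combination to one of its terms is the product argument of Curticapean, Dell and Marx~\cite{CDM17}. Our detection algorithm uses color coding~\cite{AYZ95}, which Nerem et al.~\cite{NBV26} apply to tree detection by message passing.

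\paragraph{Multiparty communication.}
H\aa stad and Goldmann~\cite{HG91} observed that a sum of local terms is cheap in the number-on-forehead model, and Nisan~\cite{Nis93} handled thresholds with arbitrary weights. We combine these ideas with the discrepancy method of Babai, Nisan and Szegedy~\cite{BNS92}, in the norm formulation of~\cite{LS09}. Drucker, Kuhn and Oshman~\cite{DKO14} proved lower bounds for detecting cliques and cycles by broadcast, which apply to order two. Their triangle bound places three-party disjointness on a Ruzsa--Szemer\'edi graph, and Section~\ref{sec:detect} extends this approach to all patterns and orders.

\paragraph{Tensors and graph packings.}
The quadratic weights in Lemma~\ref{lem:lead} follow the degeneration method of Strassen~\cite{Str87} and of Vrana and Christandl~\cite{VC17}, who related it to connectivity. The dense packing in Appendix~\ref{app:det-lb} uses Behrend's spheres~\cite{Beh46}, in the manner of Alon's work on testing subgraphs~\cite{Alo02}.

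\subsection{Conclusion and future work}

For graph transformers, each additional order solves problems that no subpolynomial amount of depth and width can solve, and blocks identify these problems exactly.

We do not settle the Match3 conjecture for plain sequences. Our proofs use the fact that a graph has more bits than a small transformer can store. When the whole input fits in the token states, lower bounds at every depth run into open problems in circuit complexity~\cite{CPW24}. We also leave two questions about graphs unanswered: the exact size exponent for detecting a general pattern, and a lower bound at every order for randomized transformers that output only the single bit ``$P$ occurs''. Our randomized detection bound concerns per-vertex outputs, which are the form used in~\cite{SHT23}.

\section{Preliminaries}

Graphs are simple and undirected. We identify a graph on $[N]=\{1,\dots,N\}$ with its adjacency matrix $X$, whose $i$th row is $X_i$. A \emph{pattern} is a fixed graph $P$ without isolated vertices. Its homomorphism count is
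\[
\hom(P,X)=\sum_{\psi:V(P)\to[N]}\ \prod_{uv\in E(P)}X_{\psi(u)\psi(v)}.
\]
The empty pattern has count $1$ and $\beta=0$. An \emph{embedding} is an injective homomorphism. Throughout, $N$ is sufficiently large, and implied constants may depend on $s$ and on the task. They never depend on the transformer.

\subsection{Graph attention units and transformers}

The tokens are the vertices together with a blank token $\bot$, which we treat as an isolated vertex. For a tuple of tokens $\tau=(i_1,\dots,i_s)$, let $X[\tau]=(X_{i_ai_b})_{a\ne b}$. The symbol $\odot$ denotes the coordinatewise product.

\begin{definition}[\cite{SHT23}]
An \emph{order-$s$ graph attention unit} has matrices $Q,K_2,\dots,K_s,V_2,\dots,V_s\in\R^{m\times m}$ and an arbitrary real-valued function $\kappa$. Given token states $y_i\in\R^m$, put
\[
w_\tau=\exp\kappa\bigl(X[\tau],\langle Qy_{i_1},K_2y_{i_2}\odot\dots\odot K_sy_{i_s}\rangle\bigr),
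\qquad v_\tau=V_2y_{i_2}\odot\dots\odot V_sy_{i_s}.
\]
The output at token $i$ is $\sum_{\tau:i_1=i}w_\tau v_\tau\big/\sum_{\tau:i_1=i}w_\tau$.
\end{definition}

\begin{definition}
An \emph{order-$s$ transformer} with depth $D$, $H$ heads, dimension $m$ and precision $p$ computes
\[
y_i^0=\phi_0(i,X_i),\qquad y_i^t=\phi_t\bigl(i,X_i,y_i^{t-1},o^t_{i,1},\dots,o^t_{i,H}\bigr)\quad(t\in[D]).
\]
Here $o^t_{i,1},\dots,o^t_{i,H}$ are the outputs of $H$ order-$s$ units on the states $y^{t-1}$, evaluated exactly and then rounded to the nearest $p$-bit fixed-point numbers. Each MLP $\phi_t$ is an arbitrary function that returns $m$ numbers of $p$ bits. The \emph{size} is $S=mpHD$.
\end{definition}

This definition builds in the positional encodings and residual connections of~\cite{SHT23}. It also lets every MLP read $X_i$, which strengthens the lower bounds. Our constructions read $X_i$ only in $\phi_0$, if at all.

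Answers about a vertex are read from its final state, and answers about the whole graph are read from token $1$. A \emph{randomized} transformer of size $S$ is a distribution over transformers of size at most $S$. It solves a task if, on every graph, each required answer is correct with probability at least $2/3$.

For infinite precision we use \emph{smooth} transformers. Their input is a weighted graph, meaning a real symmetric matrix with zero diagonal. Nothing is rounded, and each $\kappa$ and each $\phi_t(i,\cdot)$ is $C^\infty$ on an open set containing the arguments it receives.

\section{Counting with attention of bounded order}\label{sec:count}

\begin{definition}
A \emph{counting function} is a function
\[
f(X)=\sum_{P\in\mathcal P}c_P(N)\hom(P,X)
\]
that takes integer values on graphs, where $\mathcal P$ is a finite set of pairwise non-isomorphic patterns and each $c_P$ is a nonzero polynomial with rational coefficients. We write $\beta(f)=\max_{P\in\mathcal P}\beta(P)$.
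\end{definition}

\subsection{Order $s$ suffices when $\beta(f)\le s$}

\begin{theorem}\label{thm:count-ub}
If $\beta(f)\le s$, then an order-$s$ transformer with $m,H,D=O(1)$ and $p=O(\log N)$ computes $f$. A smooth one with $m,H,D=O(1)$ computes $f$ on all weighted graphs.
\end{theorem}

The construction, given in Appendix~\ref{app:count-ub}, handles one block in each layer. Two blocks share at most one vertex, so every intermediate result is a function of one vertex and fits in the token states.

\subsection{No depth suffices at small size when $\beta(f)>s$}

\begin{theorem}[Fixed precision]\label{thm:count-lb}
If $\beta(f)>s\ge2$, then every order-$s$ transformer that computes $f$, even a randomized one, has $mpHD=\Omega(N/\log N)$.
\end{theorem}

\begin{theorem}[Infinite precision]\label{thm:smooth}
If $\beta(f)>s\ge2$, then every smooth order-$s$ transformer that computes $f$ on all weighted graphs has $mHD=\Omega(N)$.
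\end{theorem}

We describe the three ingredients here and give the proofs in Appendices~\ref{app:sim}--\ref{app:smooth}.

A tuple of four vertices can contain any two edges, so dividing the edges between two parties does not restrict higher-order attention. We use more parties.

\begin{definition}
A graph $X(z)$ that depends on inputs $z=(z^1,\dots,z^k)$ is \emph{$s$-hidden} if each row $X_i$, and each $X[\tau]$ for an $s$-tuple $\tau$, is independent of at least one $z^j$. The index $j$ may vary with the row or the tuple.
\end{definition}

Let the inputs range over finite sets. A \emph{cylinder product} is a function $\chi=\chi_1\cdots\chi_k$, where $\chi_j$ is complex-valued, has modulus at most one and is independent of $z^j$. Let $\cyl F$ be the least value of $\sum_a|c_a|$ over expansions $F=\sum_ac_a\chi^{(a)}$ into cylinder products. This is a norm, and $\cyl{FF'}\le\cyl F\cyl{F'}$. In a \emph{number-on-forehead protocol}, player $j$ sees every input except $z^j$, and all messages are public.

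The first ingredient bounds everything that a transformer can learn about a hidden graph.

\begin{lemma}\label{lem:sim}
Fix $k$. Let $X(z)$ be $s$-hidden, and let $Y(z)$ be the list of all final states of an order-$s$ transformer of size $S$ on $X(z)$.
\begin{enumerate}
\item $\sum_Y\cyl{\ind{Y(z)=Y}}\le2^{O(NS\log N)}$.
\item If $S\le N$, a randomized number-on-forehead protocol computes $Y(z)$ with error at most $1/N$ using $NS\polylog N$ bits.
\end{enumerate}
\end{lemma}

For a graph $B$ with ordered vertices, take one $n\times n$ matrix $M_e$ for each edge $e$, and define the multilinear form
\[
T_B(M)=\sum_{\psi:V(B)\to[n]}\ \prod_{uv\in E(B),\,u<v}M_{uv}[\psi(u),\psi(v)].
\]
The matrices serve as the $k=|E(B)|$ inputs. The second ingredient extracts this form from $f$, whatever cancellation occurs among the terms of $f$.

\begin{lemma}\label{lem:reduce}
Let $B$ be a block with more than $s$ vertices in a pattern of $f$. For some $n=\Theta(N)$, there are $O(1)$ many $s$-hidden graphs $X^{(a)}(M)$ on $[N]$, and numbers $\lambda_a$, such that
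\[
T_B(M)=\sum_a\lambda_af\bigl(X^{(a)}(M)\bigr)
\]
for all real $M$. Each entry of $X^{(a)}(M)$ is $0$, $1$ or an entry of $M$.
\end{lemma}

The third ingredient is where $2$-connectivity enters. If $B$ had a cut vertex, $T_B$ would be an inner product of two vectors of length $n$, each depending on only some of the matrices. A small transformer can store such vectors. Without a cut vertex, the relevant quantity rises from $n$ to $n^2$.

\begin{lemma}\label{lem:disc}
Let $B$ be $2$-connected and let the $M_e$ be independent uniform $0/1$ matrices. Then every cylinder product $\chi$ satisfies $\bigl|\E[\chi(M)(-1)^{T_B(M)}]\bigr|\le2^{-\Omega(n^2)}$.
\end{lemma}

Together the three lemmas force $NS\log N=\Omega(N^2)$.

\subsection{The order hierarchy is strict}

\begin{theorem}\label{thm:hierarchy}
Fix $s\ge2$, and let $f$ be the number of $(s+1)$-cliques. There is a constant $c>0$ for which the following hold.
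\begin{enumerate}
\item A transformer of order $s+1$ with $D=H=2$, $m=O(1)$ and $p=O(\log N)$ computes $f$.
\item On a uniformly random graph, every order-$s$ transformer of size at most $cN/\log N$ outputs $f\bmod2$ with probability at most $\frac12+2^{-cN^2}$.
\item An order-$s$ transformer of size $O(N\log N)$ computes $f$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:table}
For $\ell\ge3$, the least order at which size $N^{o(1)}$ suffices is as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Quantity counted & Least order\\
\midrule
Homomorphisms from a tree, or copies of a star & $2$\\
Copies of a $2$-connected graph on $\ell$ vertices & $\ell$\\
Paths with $\ell$ edges, or matchings with $\ell$ edges & $\ell$\\
Induced copies of any graph on $\ell$ vertices & $\ell$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Both statements are proved in Appendix~\ref{app:hier}.

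\section{Small transformers detect exactly the patterns with small blocks}\label{sec:detect}

A transformer \emph{detects} $P$ if it decides whether $P$ has an embedding in $X$. It \emph{localizes} $P$ if each token $i$ decides, for every $v\in V(P)$, whether some embedding maps $v$ to $i$. The task Cycle5 of~\cite{SHT23} is localization of the $5$-cycle, with homomorphisms in place of embeddings.

\subsection{Efficient detection when $\beta(P)\le s$}

\begin{theorem}\label{thm:det-ub}
If $\beta(P)\le s$, then an order-$s$ transformer of constant depth and size $O(\log^2N)$ detects and localizes $P$.
\end{theorem}

The proof, in Appendix~\ref{app:det-ub}, runs the counting construction under $O(\log N)$ fixed colorings of the vertices.

\subsection{Hardness of detection when $\beta(P)>s$}

A graph is a \emph{core} if every homomorphism from it to itself is an automorphism. Cliques and odd cycles are cores.

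\begin{theorem}\label{thm:det-lb}
Let $P$ have $h$ vertices, and let $\beta(P)>s\ge2$.
\begin{enumerate}
\item Every order-$s$ transformer that detects or localizes $P$ has size $\Omega(N^{1/h}/\log N)$.
\item Every randomized order-$s$ transformer that localizes $P$ has size at least $N^{1/(2h)-o(1)}$.
\end{enumerate}
If $P$ is a $2$-connected core, these bounds improve to $N^{1-o(1)}$ and $N^{1/2-o(1)}$, and they also hold with homomorphisms in place of embeddings.
\end{theorem}

The proof, in Appendix~\ref{app:det-lb}, packs many edge-disjoint copies of $P$ into one graph. It introduces one player for each part of $P$ that a tuple or a row can see. This player's input can delete the edges of a copy that lie \emph{outside} that part. A large block then survives in a copy exactly when no input deletes anything from it.

\subsection{A property that is hard at every order}

The orders together do not exhaust even the properties that can be defined with three quantifiers.

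\begin{theorem}\label{thm:diam}
For every fixed $s\ge2$, an order-$s$ transformer that decides whether a graph has diameter at most two has size $\Omega(N/\log N)$.
\end{theorem}

The proof, in Appendix~\ref{app:diam}, divides the possible common neighbors of a pair among $s+1$ players.

\appendix

\section{Supplementary results for Section~\ref{sec:count}}

\subsection{Proof of Theorem~\ref{thm:count-ub}}\label{app:count-ub}

We first remove the softmax normalization.

\begin{lemma}\label{lem:local}
Let $A$ be a graph on $[s]$. Suppose that each token $i\in[N]$ stores integers $g_2(i),\dots,g_s(i)$ of magnitude $N^{O(1)}$, and that every token stores $\ind{i=\bot}$. Then one layer with two order-$s$ heads and $p=O(\log N)$ gives each token $i_1\in[N]$ the value
\[
\sum_{i_2,\dots,i_s\in[N]}\ \prod_{ab\in E(A)}X_{i_ai_b}\prod_{a=2}^sg_a(i_a).
\]
A smooth layer does the same for real weights and real $g_a$.
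\end{lemma}

\begin{proof}
Write $\pi_\tau=\prod_{ab\in E(A)}X_{i_ai_b}$ and set $g_a(\bot)=0$. The two heads use $\kappa=\log(1+\pi_\tau^2\pm\pi_\tau)$, which is smooth because $1+\pi^2\pm\pi>0$. Each head has two value coordinates, $\prod_{a\ge2}g_a(i_a)$ and $\prod_{a\ge2}\ind{i_a=\bot}$.

The second coordinate selects the tuple $(i_1,\bot,\dots,\bot)$. The weight of this tuple is a known constant, since its $\pi$ is $0$ if $A$ has an edge and $1$ otherwise. The ratio of the two output coordinates therefore gives $\sum_\tau(1+\pi_\tau^2\pm\pi_\tau)\prod_ag_a(i_a)$. Half the difference of these two sums is the required value.

On an unweighted graph, all quantities have magnitude $N^{O(1)}$ and the divisor is at least $1/(3(N+1)^{s-1})$. So $O(\log N)$ bits make the error less than $1/2$, and the MLP rounds to the nearest integer.
\end{proof}

A graph $A$ on fewer than $s$ vertices is handled by putting $g_a(i)=\ind{i=1}$ in the unused positions. An edgeless $A$ sums a stored value over all tokens. Several sums with the same $A$ can share the two heads by using additional value coordinates.

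\begin{lemma}\label{lem:dp}
Let $\beta(P)\le s$ and $v\in V(P)$, and fix functions $\alpha_u:[N]\to\{0,1\}$ for $u\in V(P)$. An order-$s$ transformer with $m,H,D=O(1)$ and $p=O(\log N)$ gives each token $i$ the value
\[
\sum_{\psi:\,\psi(v)=i}\ \prod_{u\in V(P)}\alpha_u(\psi(u))\prod_{uu'\in E(P)}X_{\psi(u)\psi(u')},
\]
as well as the sum of these values over $i$. A smooth one with $m,H,D=O(1)$ does so on weighted graphs.
\end{lemma}

\begin{proof}
Suppose first that $P$ is connected. Root its tree of blocks at $v$, and let $t(B)$ be the vertex of the block $B$ nearest to $v$. Working up from the leaves, compute
\[
g_u(i)=\alpha_u(i)\prod_{B:\,t(B)=u}g_B(i),\qquad
g_B(i)=\sum_{\substack{\psi:V(B)\to[N]\\ \psi(t(B))=i}}\ \prod_{uu'\in E(B)}X_{\psi(u)\psi(u')}\prod_{u\in V(B)\setminus\{t(B)\}}g_u(\psi(u)).
\]
The MLP evaluates the first formula, and Lemma~\ref{lem:local} evaluates the second. Distinct branches share no vertices other than their points of attachment, so $g_v(i)$ is the required value. One more layer sums it over $i$. If $P$ is disconnected, multiply by the totals of the other components.
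\end{proof}

Theorem~\ref{thm:count-ub} follows by taking $\alpha_u=1$, treating the patterns of $f$ one after another, and forming their linear combination in the last MLP. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\begin{fact}[\cite{Mur71,Nis93}]\label{fact:ltf}
Every linear threshold function of $L$ bits has a representation with integer weights and threshold of magnitude $2^{O(L\log L)}$. If its bits are divided among $O(1)$ players, a randomized protocol evaluates it with error $\varepsilon$ using $\polylog(L/\varepsilon)$ bits.
\end{fact}

We determine the states layer by layer with a binary decision tree that asks two kinds of questions.

A bit of a state is a function of one row $X_i$ and of values that are already known. We call this a \emph{row question}.

A rounded coordinate of a head output is found by binary search, using $p$ comparisons with thresholds $\theta$. If $v_\tau$ now denotes the relevant coordinate, each comparison has the form
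\[
\sum_{\tau:i_1=i}w_\tau(v_\tau-\theta)\ge0,
\]
or the same with strict inequality. Once the previous states are known, each summand is a function of $X[\tau]$ alone. The comparison is therefore a linear threshold function of the $N^{O(1)}$ bits $\ind{X[\tau]=\xi}$. We call this a \emph{threshold question}.

The tree has depth at most $(N+1)mp(1+D(H+1))=O(NS)$.

Since $X(z)$ is $s$-hidden, the indicator of either answer to a row question is a cylinder product. For a threshold question, take the integer weights of Fact~\ref{fact:ltf}, and assign each bit to an input of which it is independent. The question becomes $u_1+\dots+u_k\ge0$, where $u_j$ is an integer-valued function independent of $z^j$, and the sum has magnitude at most some integer $R=2^{N^{O(1)}}$.

Put $q=2R+1$. The Fourier coefficients of an interval in $\mathbb Z/q\mathbb Z$ have total absolute value $O(\log q)$, by summing geometric series. Each character gives a cylinder product $\prod_j\exp(2\pi\mathrm i\,ru_j/q)$. Hence the indicator of either answer has cylinder norm $N^{O(1)}$.

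By submultiplicativity, the indicator of each leaf has norm $N^{O(NS)}$. Summing over the $2^{O(NS)}$ leaves proves the first claim.

For the second claim, the players follow the tree. A player who sees the relevant row answers a row question. They answer each threshold question by Fact~\ref{fact:ltf} with error $N^{-4}$. There are $O(N^2)$ questions, so the total error is at most $1/N$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{fact}[{\cite[Chapter 5]{Lov12}}]\label{fact:lov}
For pairwise non-isomorphic graphs $P$, the functions $\hom(P,\cdot)$ on finite simple graphs are linearly independent.
\end{fact}

Let $P\in\mathcal P$ contain $B$ as a block. Build a weighted graph $G=G(M)$ with one class of vertices for each $v\in V(P)$. The class has $n$ vertices if $v\in V(B)$, and one vertex otherwise. For $e\in E(B)$, join the two classes according to $M_e$. For every other edge of $P$, join the two classes completely. The total weight of the class-preserving maps from $P$ to $G$ is $T_B(M)$.

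For $U\subseteq V(P)$, let $G_U$ be the subgraph induced by the classes in $U$. Then
\begin{equation}\label{eq:ie}
\sum_{U\subseteq V(P)}(-1)^{|V(P)\setminus U|}\hom(P,G_U)=|\mathrm{Aut}(P)|\,T_B(M).
\end{equation}
Indeed, the left side is the total weight of the maps that meet every class. If such a map has nonzero weight, composing it with the projection onto classes gives a bijective homomorphism from $P$ to itself, which is an automorphism. Each automorphism contributes $T_B(M)$.

By Fact~\ref{fact:lov}, there are finitely many graphs $F_j$ and numbers $\mu_j$, depending only on $\mathcal P$ and $P$, with
\[
\sum_j\mu_j\hom(P',F_j)=\ind{P'=P}\qquad\text{for all }P'\in\mathcal P.
\]
The Kronecker product of adjacency matrices satisfies $\hom(P',G_U\otimes F_j)=\hom(P',G_U)\hom(P',F_j)$. Choose $n=\Theta(N)$ so that every $G_U\otimes F_j$ has at most $N$ vertices, and pad each one to $N$ vertices with isolated vertices. Padding changes no count, because patterns have no isolated vertices. Thus
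\[
\sum_j\mu_jf(G_U\otimes F_j)=c_P(N)\hom(P,G_U).
\]
Since $c_P(N)\ne0$ for large $N$, substituting in~\eqref{eq:ie} gives the required identity.

It remains to check that $G_U\otimes F_j$ is $s$-hidden. An $s$-tuple meets at most $s$ classes, so it misses the class of some $v\in V(B)$. Its edges are then independent of $M_e$ for every edge $e$ of $B$ at $v$. A row depends only on matrices of edges at one vertex of $P$, and some edge of $B$ avoids that vertex because $B$ is $2$-connected. \qed

\subsection{Proofs of Lemma~\ref{lem:disc} and Theorem~\ref{thm:count-lb}}

\begin{fact}[\cite{LEC67}]\label{fact:st}
The vertices of a $2$-connected graph can be numbered $0,\dots,b-1$ so that $e_0=\{0,b-1\}$ is an edge and every other vertex has both a smaller and a larger neighbor.
\end{fact}

Number $B$ in this way, which at most transposes some of the matrices $M_e$. Every edge $e\ne e_0$ extends to an increasing path $\gamma_e$ from $0$ to $b-1$, and this path does not use $e_0$. Write
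\[
T_B(M)=\sum_{a,a'\in[n]}M_{e_0}[a,a']\,g_{a,a'},
\]
where the polynomials $g_{a,a'}$ involve only the other $k-1$ matrices. The monomials of $g_{a,a'}$ correspond to the maps $\psi$ with $\psi(0)=a$ and $\psi(b-1)=a'$. They have degree $k-1$. They have coefficient one, because every vertex lies on an edge other than $e_0$.

\begin{lemma}\label{lem:lead}
There are positive weights on the variables, and $J=\Omega(n^2)$ of the polynomials $g_{a,a'}$, such that each of these polynomials has a unique monomial of greatest total weight, and no two of these $J$ monomials share a variable.
\end{lemma}

\begin{proof}
For an edge $uv\ne e_0$ with $u<v$, let $\nu_{uv}$ be the number of edges $e\ne e_0$ whose path $\gamma_e$ contains $uv$. Give the variable $M_{uv}[x,x']$ the \emph{cost} $\nu_{uv}(x'-x)^2/(v-u)$. By Cauchy--Schwarz on each path, the monomial of $\psi$ in $g_{a,a'}$ has total cost
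\[
\sum_{e\ne e_0}\ \sum_{uv\in\gamma_e}\frac{(\psi(v)-\psi(u))^2}{v-u}\ \ge\ (k-1)\,\frac{(a'-a)^2}{b-1}.
\]
Equality holds exactly when $\psi$ has constant slope along every path. The paths cover all vertices, so this means $\psi(v)=a+vt$ for all $v$, where $t=(a'-a)/(b-1)$.

For integers $1\le a\le n/2$ and $1\le t\le n/(2b)$, this map takes values in $[n]$. It therefore gives the unique cheapest monomial of $g_{a,a+(b-1)t}$. Any one of its variables $M_{uv}[a+ut,a+vt]$ determines $(a,t)$, so these monomials share no variables.

Finally, let the weight of a variable be a large common constant minus its cost. All monomials have the same degree, so the cheapest one is the heaviest.
\end{proof}

\begin{fact}[\cite{BNS92}]\label{fact:bns}
If $T(z^1,\dots,z^k)$ is a multilinear form over $\F_2$ and $\chi$ is a cylinder product, then for uniform $z$,
\[
\bigl|\E[\chi(-1)^T]\bigr|^{2^k}\le\E(-1)^T.
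\]
\end{fact}

To obtain this form of the inequality, apply Cauchy--Schwarz once for each input. This bounds the left side by $\E\prod_{\omega\in\{0,1\}^k}(-1)^{T(z^1_{\omega_1},\dots,z^k_{\omega_k})}$, where $z_0,z_1$ are independent copies of $z$. By multilinearity, this equals $\E(-1)^{T(z_0+z_1)}$.

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Work over $\F_2$. Let $L=(k-1)n^2$, and let $Z\subseteq\F_2^L$ be the set of common zeros of all the $g_{a,a'}$. Averaging over $M_{e_0}$ gives $\E(-1)^{T_B}=|Z|/2^L$.

The squarefree monomials span the $|Z|$-dimensional space of functions on $Z$. Suppose that such a monomial is divisible by one of the $J$ heaviest monomials of Lemma~\ref{lem:lead}. The corresponding equation $g_{a,a'}=0$ rewrites it on $Z$ as a sum of lighter monomials. Replacing $x^2$ by $x$ makes them squarefree and does not increase their weight.

By induction on weight, the squarefree monomials divisible by none of the $J$ monomials already span the space. The $J$ monomials use disjoint sets of $k-1$ variables, so
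\[
|Z|\le2^L\bigl(1-2^{-(k-1)}\bigr)^J.
\]
Fact~\ref{fact:bns} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count-lb}]
Choose a block $B$ with more than $s\ge2$ vertices. It is $2$-connected. Run the randomized transformer a constant number of times on each graph of Lemma~\ref{lem:reduce}, and take the most frequent answer for each graph. This computes $T_B(M)$ with probability at least $2/3$.

Fix the random choices so that the success probability for uniform $M$ is still at least $2/3$. Let $F(M)\in\{\pm1\}$ be the resulting guess for $(-1)^{T_B(M)}$. It is a function of the final states of $O(1)$ runs. Lemma~\ref{lem:sim} and submultiplicativity give $\cyl F\le2^{O(NS\log N)}$. By Lemma~\ref{lem:disc},
\[
\tfrac13\le\E\bigl[F(-1)^{T_B}\bigr]\le2^{O(NS\log N)-\Omega(N^2)}.
\]
Hence $S=\Omega(N/\log N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

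Run the smooth transformer on the graphs of Lemma~\ref{lem:reduce}, with real $M$. Assign each tuple to a matrix of which its edges are independent. This splits every attention numerator and denominator into $k$ partial sums.

List the coordinates of all partial sums and all states in order of evaluation, as $\eta_1,\dots,\eta_C$, where $C=O(NmHD)$. Near $M=0$, each $\eta_j$ is a smooth function of $\eta_1,\dots,\eta_{j-1}$ and of all the matrices except one, say $M_{e(j)}$. Moreover, $T_B$ is a linear combination of the $\eta_j$.

Put $E=E(B)$. For $A\subseteq E$, let $\eta_j^A$ be the part of the Taylor series of $\eta_j$ at $M=0$ that has degree one in each $M_e$ with $e\in A$ and degree zero in the other matrices. Expand $\eta_j$ in the quantities $\eta_l-\eta_l(0)$ for $l<j$ and in the matrices that it reads directly. In every term of $\eta_j^E$, the entry of $M_{e(j)}$ must come from some $\eta_l$. Grouping terms by this factor gives
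\[
\eta_j^E=\sum_{l<j}\ \sum_{A\ni e(j)}\eta_l^A\,\rho_{j,l,A},
\]
where $\rho_{j,l,A}$ is a multilinear form in the matrices indexed by $E\setminus A$. When $A=E$, it is a constant. Eliminating these terms by induction on $j$, and collecting the others, we obtain
\[
T_B=\sum_{l\le C}\ \sum_{\emptyset\ne A\subsetneq E}\eta_l^A\,\rho_{l,A},
\]
with $\rho_{l,A}$ again a multilinear form in the matrices indexed by $E\setminus A$.

In each of these at most $2^kC$ products, one factor does not involve $M_{e_0}$. Wherever all those factors vanish, every $g_{a,a'}$ vanishes. The factors are homogeneous of positive degree, so their common complex zero set has codimension at most $2^kC$. Hence the common complex zero set of the $g_{a,a'}$ also has codimension at most $2^kC$. This codimension is the geometric rank of~\cite{KMZ20}.

On the other hand, a homogeneous ideal and its ideal of leading monomials define zero sets of equal dimension~\cite[Chapter 9]{CLO}. Take a monomial order that refines the weights of Lemma~\ref{lem:lead}. The leading monomials of the ideal generated by the $g_{a,a'}$ then include $J$ monomials on disjoint sets of variables. So the codimension is at least $J$. Therefore $2^kC\ge J=\Omega(N^2)$, and $mHD=\Omega(N)$. \qed

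\subsection{Proofs of Theorem~\ref{thm:hierarchy} and Corollary~\ref{cor:table}}\label{app:hier}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
For the first claim, apply Lemma~\ref{lem:local} at order $s+1$ with $A=K_{s+1}$. Sum over the tokens in a second layer, and divide by $(s+1)!$.

For the second claim, choose $s+1$ disjoint classes of $n=\lfloor N/(s+1)\rfloor$ vertices. Condition on all edges except those that join two different classes. The remaining edges form independent uniform matrices $M_e$ for $e\in E(K_{s+1})$, and the graph is $s$-hidden.

There are $T_{K_{s+1}}(M)$ cliques with one vertex in each class. Every other set of $s+1$ vertices misses a class, so whether it is a clique is independent of some $M_e$. Hence $(-1)^f=\chi\cdot(-1)^{T_{K_{s+1}}}$ for a cylinder product $\chi$. By Lemmas~\ref{lem:sim} and~\ref{lem:disc}, the transformer's guess has correlation at most $2^{O(NS\log N)-\Omega(N^2)}$ with $(-1)^f$. Take $c$ small and average over the conditioning.

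For the third claim, store $X_i$ in token $i$, using $m=O(N)$. Apply Lemma~\ref{lem:local} with $A=K_s$ and $g_a(i)=X_{ij}$, using one value coordinate for each $j\in[N]$. Token $i_1$ multiplies the $j$th result by $X_{i_1j}$ and sums over $j$. This counts the ordered $(s+1)$-cliques that start at $i_1$. A second layer sums over $i_1$ and divides by $(s+1)!$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
We use the standard expansions from~\cite{CDM17,Lov12}. The number of copies of $P$ is a combination of $\hom(P',\cdot)$ over the loopless graphs $P'$ obtained by identifying vertices of $P$, and every such $P'$ has a nonzero coefficient.

For a star, each $P'$ is a star. For a $2$-connected $P$ on $\ell$ vertices, the largest block is $P$ itself. For a path or a matching with $\ell$ edges, one $P'$ is the $\ell$-cycle. No $P'$ has a larger block, because a $2$-connected graph has at least as many edges as vertices.

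By inclusion--exclusion over the non-edges, the number of induced copies of an $\ell$-vertex graph expands into patterns on at most $\ell$ vertices, and $K_\ell$ has a nonzero coefficient. Isolated vertices contribute factors of $N$ to the coefficients. Now apply Theorems~\ref{thm:count-ub} and~\ref{thm:count-lb}.
\end{proof}

\section{Supplementary results for Section~\ref{sec:detect}}

\subsection{Proof of Theorem~\ref{thm:det-ub}}\label{app:det-ub}

Let $h=|V(P)|$. For a fixed injection $\psi:V(P)\to[N]$, a uniformly random coloring $c:[N]\to V(P)$ satisfies $c\circ\psi=\mathrm{id}$ with probability $h^{-h}$. By a union bound over the at most $N^h$ injections, some family of $O(\log N)$ colorings contains such a coloring for every $\psi$.

For each coloring in the family and each root $v$, apply Lemma~\ref{lem:dp} with $\alpha_u(i)=\ind{c(i)=u}$. Every homomorphism that is counted is injective, and every embedding is counted under some coloring. So it suffices to test whether any of the counts is positive. The colorings use separate coordinates of the same heads, which gives $m,p=O(\log N)$ and $H,D=O(1)$. \qed

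\subsection{Proof of Theorem~\ref{thm:det-lb}}\label{app:det-lb}

For $z^1,\dots,z^k\in\{0,1\}^d$, let $\disj_d(z)=\max_t\prod_jz^j_t$. We use two lower bounds for this function. The first is a norm version of the linear deterministic bound of~\cite{RY15}, and it is proved in a similar way.

\begin{lemma}\label{lem:disj}
For fixed $k\ge2$ and large $d$, $\cyl{1-\disj_d}\ge2^{\Omega(d)}$.
\end{lemma}

\begin{proof}
For $x^1,\dots,x^k\in\F_2^r$, let $g(x)=\sum_{i\le r}\prod_jx^j_i$. Then $\E(-1)^g=(1-2^{1-k})^r>0$, so $\Pr[g=0]\ge1/2$. Choose a constant $r$ with $(1-2^{1-k})^{r/2^k}\le1/4$.

Take $n$ independent copies $g_1,\dots,g_n$, and let $F=\ind{g_1=\dots=g_n=0}$. Then $\E[F(-1)^{g_1+\dots+g_n}]\ge2^{-n}$. By Fact~\ref{fact:bns}, a cylinder product has correlation at most $4^{-n}$ with $(-1)^{g_1+\dots+g_n}$. Hence $\cyl F\ge2^n$.

Introduce one coordinate for each copy and each $\xi\in g^{-1}(1)$, and set its $j$th bit to $\ind{x^j=\xi^j}$. Set any unused coordinates to zero. For $n=\lfloor d/2^{kr}\rfloor$, this expresses $F$ as $1-\disj_d$. A substitution that acts on each input separately cannot increase the cylinder norm.
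\end{proof}

\begin{fact}[\cite{She14}]\label{fact:she}
For fixed $k$, a randomized number-on-forehead protocol that solves $\ell$ instances of $\disj_d$, with all answers correct with probability at least $2/3$, uses $\Omega(\ell\sqrt d)$ bits.
\end{fact}

\paragraph{Placing disjointness in a packing.}
A \emph{packing} is a graph whose vertices are divided into classes indexed by $V(P)$ and whose edges are partitioned into class-preserving copies of $P$. We pad it to $N$ vertices with isolated vertices.

A \emph{view} is either the set of edges of $P$ inside a set of at most $s$ vertices, or the set of edges of $P$ at one vertex. There are $O(1)$ views. No view contains a $2$-connected graph on more than $s$ vertices.

For each view $W$, introduce an input $z^W$ with one bit $z^W_C$ for each copy $C$ in the packing. Keep the edge of $C$ that corresponds to $e\in E(P)$ exactly when
\[
z^W_C=1\quad\text{for every view }W\text{ with }e\notin W.
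\]
Call the resulting graph $X(z)$. The edges inside an $s$-tuple, or in a row, all correspond to edges of a single view $W$, so they are independent of $z^W$. Thus $X(z)$ is $s$-hidden.

Call $C$ \emph{complete} if all its bits are $1$. In that case all its edges are present. If instead $z_C^W=0$, the surviving edges of $C$ lie in $W$.

Fix a block $B$ of $P$ with more than $s$ vertices, and fix $v\in V(B)$. We will construct packings with two properties.
\begin{enumerate}
\item[(a)] If an embedding of $P$ in $X(z)$ maps $v$ to $i$, then $i$ lies in a complete copy.
\item[(b)] At least $\ell$ vertices of class $v$ each lie in at least $d$ copies.
\end{enumerate}

These properties give both bounds. By (a), $X(z)$ contains $P$ exactly when some copy is complete. A transformer that detects or localizes $P$ therefore has final states that determine disjointness on at least $\ell d$ coordinates. Lemmas~\ref{lem:sim} and~\ref{lem:disj} give
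\begin{equation}\label{eq:det}
S=\Omega\Bigl(\frac{\ell d}{N\log N}\Bigr).
\end{equation}
Next, distinct vertices of class $v$ lie in disjoint sets of copies. Keep $d$ copies at each of the $\ell$ vertices in (b), and set the bits of all other copies to zero. Localization then solves $\ell$ separate instances of $\disj_d$. We may assume that $S\le N$. Take majorities over $O(\log N)$ runs of the randomized transformer, each simulated by Lemma~\ref{lem:sim}. Fact~\ref{fact:she} gives
\begin{equation}\label{eq:rand}
S\ge\frac{\ell\sqrt d}{N\polylog N}.
\end{equation}

\paragraph{A packing for every pattern.}
Take $h$ classes of $n=\lfloor N/h\rfloor$ vertices. Select each set with one vertex in every class as a hyperedge, independently with probability $n^{1+1/h-h}$. Every vertex has expected degree $n^{1/h}$. By the Chernoff bound, all degrees are at least $n^{1/h}/2$ with probability $1-o(1)$.

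For $2\le j\le h$, the expected number of cycles of length $2j$ in the vertex--hyperedge incidence graph is at most
\[
(hn)^j\bigl(n^{h-2}\cdot n^{1+1/h-h}\bigr)^j=h^jn^{j/h}=O(n).
\]
Fix an outcome that satisfies the degree bound and has $O(n)$ such cycles, and delete one hyperedge from each cycle. Only $O(n^{1-1/h})$ vertices lose more than $n^{1/h}/4$ hyperedges. The remaining hyperedges pairwise share at most one vertex, so placing a copy of $P$ on each gives a packing. It satisfies (b) with $\ell=\Omega(N)$ and $d=\Omega(N^{1/h})$.

To check (a), suppose that a cycle of length at most $h$ uses edges from more than one copy. Cut it into maximal paths that lie within single copies. Their endpoints and their copies form a closed walk in the incidence graph that has length at most $2h$ and never backtracks. Such a walk contains a cycle, and we have removed all cycles of this length.

So every cycle of length at most $h$ lies in one copy. Any two edges of a $2$-connected graph lie on a common cycle, so an embedding of $P$ maps $B$ into one copy. The image of $B$ does not fit in a view, so that copy is complete. This proves (a). Equations~\eqref{eq:det} and~\eqref{eq:rand} now give the two general bounds.

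\paragraph{A dense packing for $2$-connected cores.}
Now $B=P$. Number its vertices $0,\dots,h-1$ as in Fact~\ref{fact:st}, and take $v=0$. Put
\[
r=\lceil\sqrt{\log N}\rceil,\qquad L=\lfloor(N/h)^{1/r}/h\rfloor.
\]
By the pigeonhole principle, some set $\Sigma\subseteq[L]^r$ of at least $L^r/(rL^2)$ vectors lies on a sphere centered at the origin. Let class $u$ be $\{u\}\times[hL]^r$, so that there are at most $N$ vertices in all. For each $a\in[L]^r$ and $t\in\Sigma$, place a copy of $P$ on the vertices $(u,a+ut)$. Two vertices of a copy determine $(a,t)$, so this is a packing. It satisfies (b) with $\ell=L^r=N^{1-o(1)}$ and $d=|\Sigma|=N^{1-o(1)}$.

Consider any homomorphism from $P$ to $X(z)$. Since $P$ is a core, composing it with the projection onto classes gives an automorphism. After precomposing with the inverse of this automorphism, which does not change the image, we may write it as $u\mapsto(u,\psi(u))$.

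For each edge $uu'$ with $u<u'$, we have $\psi(u')-\psi(u)=(u'-u)\,t_{uu'}$ for some $t_{uu'}\in\Sigma$. Summing along an increasing path $\gamma_e$ gives
\[
t_{e_0}=\sum_{uu'\in\gamma_e}\frac{u'-u}{h-1}\,t_{uu'}.
\]
The right side is a convex combination, with positive coefficients, of points on a sphere, and the left side lies on that sphere. So all these points coincide. The paths cover every edge other than $e_0$, and hence $\psi(u)=\psi(0)+ut_{e_0}$ for all $u$.

The image is therefore one of the packed copies, with all its edges present. No view contains all of $E(P)$, so this copy is complete. This proves (a), even for homomorphisms. Equations~\eqref{eq:det} and~\eqref{eq:rand} give $N^{1-o(1)}$ and $N^{1/2-o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:diam}}\label{app:diam}

Put $k=s+1$ and $n=\lfloor(N-2)/(k+2)\rfloor$. The inputs are matrices $z^1,\dots,z^k\in\{0,1\}^{n\times n}$. Take vertices $u_a$, $v_a$ and $w^j_a$ for $a\in[n]$ and $j\in[k]$, together with two adjacent hubs. Join the first hub to every $u_a$ and $w_a^j$, and the second hub to every $v_a$ and $w_a^j$. Join any leftover vertices to both hubs. Every pair of vertices other than the pairs $(u_a,v_b)$ is now at distance at most two.

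Join $w^1_a$ to $u_a$, and join it to $v_b$ exactly when $z^1[a,b]=0$. For $j\ge2$, join $w^j_b$ to $v_b$, and join it to $u_a$ exactly when $z^j[a,b]=0$. The vertices $u_a$ and $v_b$ are not adjacent, and they have a common neighbor exactly when some $z^j[a,b]$ is zero. So the diameter is at most two exactly when $\disj_{n^2}(z)=0$.

Every edge that depends on $z^j$ has an endpoint among $w^j_1,\dots,w^j_n$, and an $s$-tuple misses these vertices for some $j$. The row of $u_a$ is independent of $z^1$, and the row of $v_b$ is independent of $z^2$. The row of $w^j_a$ depends only on $z^j$, and all other rows are constant. Thus the graph is $s$-hidden, and Lemmas~\ref{lem:sim} and~\ref{lem:disj} give $NS\log N=\Omega(N^2)$. \qed

\end{document}
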